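# The Price of Going Beyond Minimality in Strategic Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic argumentation, corruption is discouraged by auditing play against a standard. (Maher, 2020) required every move to be minimal, and asked whether this standard can be strengthened without harming honest players. We show that it cannot, if it must be harmless under every common prior on the hidden arguments and attacks.

Consider any strengthening that excludes a play in which both players move minimally. Under suitable priors it costs a player a winning probability arbitrarily close to 1/2, and arbitrarily close to 1 if it ignores the history of play. Similarly, an auditor who sees both hands but not the prior, and who flags such a play, accuses optimal honest players with probability arbitrarily close to 1/3 under suitable priors. All three constants are best possible. The results hold for six semantics, including the grounded and stable semantics, and for all of Maher's strategic aims.

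## 1 Introduction

In strategic argumentation two players dispute a single argument. Each holds a private hand of arguments. Whoever is behind must publish enough of her hand to get ahead, and loses if she cannot. When the players are agents acting for clients, they may collude to arrange the result. One defence is to set a standard of play and audit the record against it.

[Maher, 2016a; 2016b] studied how hard it is to disguise such corruption. [Maher, 2020] added the standard of *minimality*: no proper subset of a move may suffice to put the player ahead. That paper requires that a standard never reduce an honest player's chances. It shows that minimality passes this test and that minimum cardinality fails it. It leaves open whether minimality can be strengthened, in particular by discouraging *self-inflicted injury*, where a player attacks her own arguments. [Governatori et al., 2021] surveys this line of work.

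The following position is taken from the example that [Maher, 2020] gives in support of such a strengthening. We supply a different opponent.

**Example 1.** The proponent $P$ wants A accepted, and the opponent $O$ has attacked it with E. $P$ holds F, G and H. Both G and H attack E, but H also attacks her own argument F. So playing H looks suspicious.

Suppose that $O$ holds $g_1,g_2,k_1,k_2$. Both $g_1$ and $g_2$ attack H. In addition, $g_1$ attacks $k_2$ and $g_2$ attacks $k_1$. Exactly one of $k_1,k_2$ attacks G, each with probability 1/2, and $O$ cannot tell which until he sees G.

If $P$ plays G, then $O$ answers with the correct $k_i$, later answers H with $g_i$, and wins. If $P$ plays H, then $O$ must choose between $g_1$ and $g_2$ blindly. Half of the time he defeats the $k_i$ that he needs, and $P$ wins with G. Thus the self-injuring move is her only chance.

Can every minimal move be explained in this way? What if the standard examines a whole history of suspicious moves, or the auditor sees both hands? We measure a standard by its *price*: the supremum, over all priors, of the winning probability that a player gives up by obeying it. We prove the following for standards and audits that do not depend on the prior.

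- Minimality has price 0, but every stricter standard that looks only at the current position has price 1 (Lemma 3 and Theorem 4).
- Every stricter standard, however it uses the history, has price at least 1/2. This bound is attained (Theorem 11).
- Every complete play of minimal moves, together with the hands on which it was played, is the outcome of optimal honest play with probability arbitrarily close to 1/3 under suitable priors. The constant cannot be raised (Theorem 12).

Here "stricter" means that the standard excludes some play in which both players move minimally. No limit is placed on the computational power of the standard or the auditor.

These results are in the spirit of [Ledyard, 1986] and [Weinstein and Yildiz, 2007], who rationalize a wide range of behaviour by a choice of beliefs. Their constructions are free to vary the payoffs. Ours are not, because the winner is dictated by the argumentation semantics. Our requirement on an audit parallels the *safe tests* for cartels of [Ortner et al., 2022], which competitive firms must pass in every environment.

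## 2 Background

### 2.1 Abstract Argumentation

An *argumentation framework* [Dung, 1995] is a finite set of arguments with an attack relation $\gg$. A set $E$ of arguments *accepts* its members and *rejects* the arguments they attack. All other arguments are *undecided*. $E$ is a *complete extension* if it rejects none of its members and accepts exactly those arguments whose attackers it all rejects.

We consider six semantics (see [Baroni et al., 2011]).

- The *grounded* extension is the least complete extension, and the *preferred* extensions are the maximal ones.
- A complete extension is *stable* if it leaves nothing undecided, and *semi-stable* if its set of undecided arguments is minimal.
- The *ideal* (*eager*) extension is the greatest complete extension contained in every preferred (semi-stable) extension.

A framework without cycles is *well-founded*. It has a single complete extension, which leaves nothing undecided, so all six semantics agree on it.

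### 2.2 Games

We use the minimax theorem for finite games in which exactly one of two players wins. Each player $Z$ has a *value* $v_Z$, the largest winning probability that a mixed strategy can guarantee her. The two values sum to 1. A strategy that guarantees the value is *optimal*, and any two optimal strategies are best responses to each other.

## 3 Strategic Argumentation

We follow the model of [Maher, 2016a; 2020]. A split argumentation framework, or *deal*, is a tuple $d=(\mathcal A_{Com},\mathcal A_P,\mathcal A_O,\gg)$. It consists of the common arguments, the *hands* of $P$ and $O$, and the attack relation. The *pool* begins as $\mathcal A_{Com}$ and grows as arguments are played. We identify a set of arguments with the framework it induces.

Fix a focal argument $a$, one of the six semantics, and one of Maher's seven aims for $P$. These ask that $a$ be:

1. accepted in some extension;
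2. accepted in every extension;
3. rejected in no extension;
4. accepted in some extension and rejected in none;
5. accepted more often than rejected;
6. accepted more often than not;
7. accepted at least twice as often as not.

If $a$ is absent from a framework, it counts as rejected in every extension. $P$ *leads* in a framework if her aim holds there, and otherwise $O$ leads. All our lemmas and theorems hold for each choice of semantics and aim.

The player who does not lead in the pool is to move. A *move* is a set of her unplayed arguments whose addition makes her lead. She must move if she can, and loses if she cannot. A move is *minimal* if no proper subset of it is a move. A *play* is a sequence of moves from the start of the game, and it is *complete* if the next player has no move. A play or strategy is *minimal* if all its moves are.

Our constructions add arguments to a given framework. The next lemma describes their effect.

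**Lemma 2.** *Let $Q$ be the disjoint union of $U$, $F$ and $R$, with $a\notin U\cup R$. Suppose that $U$ is well-founded and is attacked only from $U$, and that each argument of $R$ attacks nothing and has at most one attacker. Call the members of the grounded extension of $U$* active*. Let $F'$ consist of the arguments of $F$ with no active attacker. Then the same player leads in $Q$ and in $F'$.*

We say that $Q$ *reduces to* $F'$.

**Proof.** Every complete extension of $Q$ accepts the active arguments, and rejects the rest of $U$ and all of $F\setminus F'$. These rejected arguments place no condition on $F'$, and neither does $R$. An argument of $R$ is accepted iff it is unattacked or its attacker is rejected. It is undecided iff it has an undecided attacker.

Hence $E\mapsto E\cap F'$ is a bijection between the complete extensions of $Q$ and those of $F'$. In both directions it preserves inclusion of extensions, inclusion of undecided sets, and emptiness of the undecided set. So it restricts to a bijection under each of the six semantics. It also preserves the status of $a$, by our convention for an absent focal argument. $\Box$

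To speak of a player's chances, we let the deal be drawn from a *prior* $\mu$, a finitely supported distribution known to both players. A player's *view* consists of the common arguments, her hand, the moves so far, and the attacks among the arguments of her hand and the pool. Her strategy depends only on her view. As in [Maher, 2020], neither player sees an attack between an unplayed argument of $P$ and an unplayed argument of $O$, so a prior may leave such attacks uncertain. We write $v_Z(\mu)$ for the value of $Z$. A player who follows an optimal strategy is honest in Maher's sense, since she tries to win using only what the game shows her.

Suppose that $Z$ is to move in the pool $Q$, and that $L$ is a set of her arguments such that she leads in $Q\cup L$. Then $L\setminus Q$ contains a minimal move. She *plays from $L$* if she makes the first such move in some fixed ordering of sets. This choice depends only on $Q$, $L$ and the attacks within $Q\cup L$.

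The next lemma carries the dominance theorem of [Maher, 2020] over to priors. The idea of holding surplus arguments in reserve comes from his proof.

**Lemma 3.** *Under every prior, each player has an optimal strategy that is minimal.*

**Proof.** Given a pure strategy $\sigma$ for $Z$, we define a minimal strategy $\sigma'$. It maintains an imagined play in which $Z$ follows $\sigma$. Let $L$ be the set of arguments she has played there.

At her turn in the real pool $Q$, if she leads in $Q\cup L$ then she plays from $L$. Otherwise she enters into the imagined play, as one move, all the opponent's arguments in $Q$ that are not yet there. (Nothing is entered before an opening move.) This move is legal, because the imagined pool becomes $Q\cup L$. She adds the reply of $\sigma$ to $L$, and plays from $L$. If $\sigma$ has no reply, she makes arbitrary minimal moves from then on.

Given a pure strategy $\tau$ for the opponent, define $\tau'$ as follows. Having seen $Z$ play the set $L$ in total, it simulates the continuation of the real play, with $Z$ playing from $L$ against $\tau$, until $Z$ no longer leads in $Q\cup L$. It then plays, as one move, the new arguments that $\tau$ used. If $\tau$ runs out of moves first, $\tau'$ plays arbitrarily from then on. This uses only the opponent's view, and does not depend on $\sigma$.

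On any deal where $\sigma'$ loses to $\tau$, the imagined play is the play of $\sigma$ against $\tau'$, and it ends with $\sigma$ having no reply. So $\sigma'$ does at least as well against $\tau$ as $\sigma$ does against $\tau'$. Now replace each $\sigma$ in an optimal mixed strategy by $\sigma'$. $\Box$

## 4 Standards and Their Price

We consider standards that are at least as high as minimality. A *standard* $\Sigma$ for a player $X$ assigns a non-empty set of permitted minimal moves to each view in which she can move. It is *stricter than minimality* if it forbids one of her moves in some minimal play of some deal. It is *positional* if the permitted moves depend only on the pool, her unplayed arguments, and the attacks among these.

Let $v_X^\Sigma(\mu)$ be the largest winning probability that $X$ can guarantee while obeying $\Sigma$. The *price* of $\Sigma$ is
$$\sup_\mu\ \bigl(v_X(\mu)-v_X^\Sigma(\mu)\bigr).$$
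Maher's requirement that a standard not harm honest play becomes the requirement that its price be 0. By Lemma 3, minimality meets it. From now on $Y$ denotes the opponent of $X$.

### 4.1 Positional Standards

We first generalize the hand of $O$ in Example 1. Fix $m\ge2$, and let $V^0$ and $V^1$ be disjoint sets of one player's arguments. A *lock* on $(V^0,V^1)$ consists of new arguments $g_1,\dots,g_m,k_1,\dots,k_m$, held by the other player. It has a *key* $\kappa$, drawn uniformly from $\{1,\dots,m\}$ as part of the deal.

Each $g_i$ attacks all of $V^0$ and every $k_j$ with $j\ne i$. The argument $k_\kappa$ attacks all of $V^1$. The arguments of the lock take part in no other attacks. We call $\{g_\kappa,k_\kappa\}$ the *opening pair*. Three properties are immediate.

- **(L1)** If the holder has played the opening pair and no other $g_i$, then every argument of $V^0\cup V^1$ has an active attacker.
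- **(L2)** If he has played no $g_i$, then no played argument of the lock attacks $V^0$. If he has played some $g_i$ with $i\neq\kappa$, then no active argument of the lock attacks $V^1$, now or later.
- **(L3)** The attacks of the lock show him the key once an argument of $V^1$ is in the pool. Until then, those he can see do not depend on the key.

The holder *cracks* the lock if his first move containing any $g_i$ contains no $g_i$ with $i\ne\kappa$. A given move does this for at most one value of the key.

**Theorem 4.** *Every positional standard that is stricter than minimality has price 1.*

**Proof.** Suppose that $\Sigma$ forbids the minimal move $M$ when the pool is $Q$ and the unplayed arguments of $X$ are $A$. It permits some other minimal move $M'$, and neither of $M$ and $M'$ contains the other. Consider the prior in which the common arguments are $Q$, the hand of $X$ is $A$, and the hand of $Y$ is a lock on $(M\setminus M',\,A\setminus M)$.

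Let $X$ play $M$. Any reply must contain some $g_i$. By (L3), it cracks the lock with probability at most $1/m$. If it does not, $X$ plays $M'\setminus M$. By (L2) the pool then reduces to $Q\cup M'$ whatever $Y$ adds, so $X$ wins. Hence $v_X\ge1-1/m$.

If $X$ obeys $\Sigma$, her first move is minimal and differs from $M$. So it meets $A\setminus M$, and shows $Y$ the key. By (L1), any later pool together with the opening pair reduces to $Q\cup S$ for some $S\subseteq M\cap M'$, provided $Y$ plays no other $g_i$. Since $S$ is a proper subset of $M$, $Y$ leads there. Thus $Y$ can always play from the opening pair, and he wins. Hence $v_X^\Sigma=0$. Now let $m\to\infty$. $\Box$

This excludes every positional refinement of the rule against self-inflicted injury. It also shows that the minimum cardinality standard fails by the largest possible margin.

**Remark 5.** Theorem 4 cannot be proved by exhibiting single deals, as was done for minimum cardinality. Take the grounded semantics with the aim that $a$ be accepted. Require $O$ to move with a single attacker $b$ of $a$ whenever he can. Deleting a rejected argument leaves the grounded extension unchanged, so adding $b$ to a pool never gives $P$ the lead. Therefore $O$ can play $b$ and then simulate any winning strategy as in Lemma 3, with $b$ added to $L$. This standard costs nothing when both players know the deal, yet its price is 1.

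### 4.2 Standards That Use the History

The proof of Theorem 4 starts a new game at the disputed position. This does not work for a standard that objects only after, say, ten suspicious moves. We then need one prior under which *both* players have reason to produce the whole history, although either might win outright by leaving it.

Fix a deal $d$ and a minimal play $M_1,\dots,M_n$ of it, not necessarily complete. Suppose that $X$ makes the move $M_n$, and that she has another minimal move $M'$ at that point. Put
$$Q_s=\mathcal A_{Com}\cup M_1\cup\dots\cup M_s,\qquad K=Q_n\cup\mathcal A_X .$$
We keep the attacks of $d$ within $K$, and discard the arguments outside $K$.

Give $Y$ a new argument $z$ that attacks all of $M_n\setminus M'$. The pool $Q_{n+1}=Q_n\cup\{z\}$ reduces to $Q_{n-1}\cup(M_n\cap M')$, in which $Y$ leads. So $M_{n+1}=\{z\}$ is a minimal move. We call $M_1,\dots,M_{n+1}$ the *script*. Let $Z_s$ be the player who makes the move $M_s$, and $W_s$ the other player. Thus $W_s$ leads in $Q_{s-1}$.

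For each $s=1,\dots,n+1$ we add the following arguments. All keys are independent.

| Arguments | Held by | Attacks |
|---|---|---|
| *threats* $t_s^0,t_s^1$ | $W_s$ | each attacks all of $K\setminus Q_{s-1}$ |
| *shields* $h_s^0,h_s^1$ | $Z_s$ | each attacks $t_s^0$ and $t_s^1$ |
| a lock with key $\alpha_s$ | $W_s$ | on $(\{h_s^0\},\{h_s^1\})$ |
| a lock with key $\beta_s$ | $Z_s$ | on $(\{t_s^0\},\{t_s^1\})$ |

In addition, $z$ attacks all the threats of $Y$, and the threats $t_{n+1}^0,t_{n+1}^1$ of $X$ attack $z$. We refer to a lock by the name of its key.

Finally, we make certain arguments *disclose* keys. To make $x$ disclose $\kappa$, give the player who does not hold $x$ new arguments $r_1,\dots,r_m$, called *receivers*, and let $x$ attack $r_\kappa$. Receivers take part in no other attacks, and new ones are used for each argument and key. The holder of the receivers learns $\kappa$ from them exactly when $x$ is played. The disclosures are as follows.

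- $\alpha_s$ is disclosed by each argument of $Z_s$ in $K\setminus Q_s$, and by each threat $t_r^j$ of $Z_s$ with $r<s$.
- $\beta_s$ is disclosed by each argument of $M_{s+1}$, for $s\le n$.

The idea is that an active threat $t_s^j$ returns the game to $Q_{s-1}$. A player who leaves the script gives away the key to her current shields. A player who follows it gives away the key to her previous threats, so that she cannot use them later. Revoking an option by revealing a secret is familiar from payment channels [Poon and Dryja, 2016].

The prior $\mu$ draws the keys and, independently, one of two equally likely kinds of deal.

- In a *plain* deal, $X$ holds $\mathcal A_X$ and no new arguments.
- In an *armed* deal, $X$ holds $\mathcal A_X\cap Q_n$ and all the new arguments assigned to her.

In both kinds the common arguments are $\mathcal A_{Com}$, and $Y$ holds $\mathcal A_Y\cap Q_n$ and all the new arguments assigned to him. The plain hand will be protected by the possibility that it is armed, as in the reputation model of [Kreps and Wilson, 1982].

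The new arguments other than receivers are attacked only by each other. Attacks among them go forward in the following order: the $g_i$, the $k_i$, the shields, the threats of $X$, the argument $z$, the threats of $Y$. Hence Lemma 2 applies to every pool, with $F$ its part in $K$ and $R$ its receivers. Also, if $d$ is well-founded then so is every deal of $\mu$.

We say that $Z_s$ *departs at $s$* if the first $s-1$ moves follow the script and she then makes a minimal move other than $M_s$.

**Lemma 6.** *A move that departs at $s$ discloses $\alpha_s$.*

**Proof.** Let $M$ be a minimal move in $Q_{s-1}$ that does not disclose $\alpha_s$. Then $M\cap K\subseteq M_s$. Every threat in $M$ has index greater than $s$, so it attacks nothing in $K\cap Q_s$. The only other new argument that attacks $K$ is $z$.

Suppose $s\le n$. If $z\in M$ then $Z_s=Y$, so $s<n$ and $z$ attacks nothing in $Q_s$. Thus in any case $Q_{s-1}\cup M$ reduces to $Q_{s-1}\cup(M\cap M_s)$. Minimality of $M_s$ gives $M_s\subseteq M$, and minimality of $M$ then gives $M=M_s$.

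Suppose $s=n+1$. If $z\notin M$ then $Q_n\cup M$ reduces to $Q_n$, where $X$ leads. So $z\in M$, and $M=\{z\}$ by minimality. $\Box$

**Lemma 7.** *Suppose that $Z_s$ departs at $s$, and that $W_s=Y$ or the deal is armed. Then $W_s$ can continue with minimal moves so as to lose only if $Z_s$ cracks a lock. For every strategy of $Z_s$, this has probability at most $2/m$, conditional on the kind of deal and the departure.*

**Proof.** Write $Z=Z_s$ and $W=W_s$. By Lemma 6, $W$ knows $\alpha_s$. The threats of $Z$ have indices $r\equiv s-1 \pmod 2$. For each such $r\le s-3$, $W$ knows $\beta_r$, because $M_{r+1}$ has been played. $W$ plays from a set $L$ that initially consists of:

1. the opening pair of $\alpha_s$, and the threat $t_s^0$;
2. the opening pairs of the locks $\beta_r$ with $r\le s-3$ and $r\equiv s-1\pmod 2$;
3. the shield $h_{s-1}^0$, if $s>1$.

Once $Z$ has played some $g_i$ of the lock $\beta_s$, $W$ adds $t_s^1$ to $L$. Once $Z$ has played some $g_i$ of the lock $\alpha_{s-1}$, $W$ adds $h_{s-1}^1$ to $L$. If $Z$ cracks either lock, $W$ makes arbitrary minimal moves from then on.

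Suppose that neither lock has been cracked, and let $Q$ be the current pool. The following hold in $Q\cup L$.

- The threats of $Z$ with index at most $s-3$ are inactive, by (L1).
- If $s>1$, one of $h_{s-1}^0,h_{s-1}^1$ is present and active, by (L2). So the threats with index $s-1$ are inactive.
- The shields $h_s^0,h_s^1$ are inactive, by (L1). If $W=Y$, then $z$ is absent. So, by (L2), one of $t_s^0,t_s^1$ is present and active.

This active threat attacks all of $K\setminus Q_{s-1}$. No other threat of $W$ with a different index is present, and the remaining threats of $Z$ attack nothing in $Q_{s-1}$. The argument $z$ attacks $Q_{s-1}$ only if $s=n+1$, and in that case the active threat attacks $z$. Hence $Q\cup L$ reduces to $Q_{s-1}$, where $W$ leads. So $W$ always has a move, and wins, unless a lock is cracked.

It remains to bound the probability of cracking. Before a lock is cracked, $W$ plays no argument of $M_{s+1}$, no argument of $K\setminus Q_{s-1}$, and no threat with index below $s$. So neither $\beta_s$ nor $\alpha_{s-1}$ is disclosed. Moreover, $t_s^1$ and $h_{s-1}^1$ enter $L$ only after $Z$ has played some $g_i$ of the corresponding lock.

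Fix a pure strategy of $Z$, the kind of deal, and all the keys except one of these two. Consider the play up to and including the first move of $Z$ that contains a $g_i$ of that lock, stopping earlier if the other lock is cracked. By (L3), and because playing from $L$ depends only on the framework $Q\cup L$, this part of the play is the same for every value of the remaining key. In particular, so is the departure at $s$. Thus the lock is cracked no later than the other one with conditional probability at most $1/m$. Adding the bounds for the two locks gives $2/m$. $\Box$

**Lemma 8.** *Suppose that the whole script has been played. In a plain deal, $X$ wins by one further minimal move. In an armed deal, $Y$ can continue with minimal moves and win with conditional probability at least $1-1/m$.*

**Proof.** In a plain deal $z$ has no attacker, so the threats of $Y$ are never active. He has no unplayed arguments in $K$. After $X$ plays $M'\setminus M_n$, the pool therefore reduces to $Q_{n-1}\cup M'$ whatever $Y$ adds. This move wins, and it is minimal because $M'$ is.

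In an armed deal $X$ has no unplayed arguments in $K$. Let $Y$ play as in Lemma 7 with $s=n+2$, using only items 2 and 3 and the rule for adding $h_{n+1}^1$. As shown there, all the threats of $X$ are inactive in $Q\cup L$ unless she cracks $\alpha_{n+1}$. So $z$ is active. Since $Y$ plays no threat, $Q\cup L$ reduces to $Q_{n-1}\cup(M_n\cap M')$, where he leads. He never discloses $\alpha_{n+1}$, so the lock is cracked with probability at most $1/m$. $\Box$

Let $\sigma^*$ and $\tau^*$ be the strategies of $X$ and $Y$ that follow the script while the other player does, and then continue as in Lemmas 7 and 8. Wherever these prescribe no available move, they make an arbitrary minimal move. $Y$ does not need to know the kind of deal: he punishes a departure in the same way in both kinds, and after the script he plays as if the deal were armed.

**Proposition 9.** *The following hold under the prior $\mu$.*

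*(a) $\sigma^*$ wins with probability at least $\frac12-\frac1m$ against every minimal strategy of $Y$.*

*(b) Suppose that, on the deal $d$, a minimal strategy of $X$ makes all her moves in $M_1,\dots,M_n$ with probability $f$ when $Y$ makes his. Then it wins with probability at most $\frac f2+\frac1m$ against $\tau^*$.*

**Proof.** (a) For given keys, the view of $Y$ along the script is the same in the plain and the armed deal. So he departs with the same probability $q$ in both kinds. By Lemmas 7 and 8, $X$ wins with probability at least
$$\tfrac12(1-q)+\tfrac12\,q\,(1-\tfrac2m)\ \ge\ \tfrac12-\tfrac1m .$$

(b) In a plain deal, the view of $X$ before each of her scripted moves is the same as in $d$. So she departs with probability $1-f$. She then loses by Lemma 7, since she holds no lock. In an armed deal she wins with probability at most $2/m$, by Lemmas 7 and 8. $\Box$

The next example will show that the constants obtained from this construction are exact.

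**Example 10.** Let $d_0$ have common arguments $\{a,u,c,e\}$ and hands $\mathcal A_P=\{p_1,p_2,p_3\}$ and $\mathcal A_O=\{o_1,o_2,o_3\}$. The attacks are:

| Argument | $u$ | $c$ | $e$ | $p_1$ | $p_2$ | $p_3$ | $o_1$ | $o_2$ | $o_3$ |
|---|---|---|---|---|---|---|---|---|---|
| Attacks | $a$ | $o_2,o_3$ | $p_3$ | $u,c$ | $u,o_1$ | $u,o_1$ | $a$ | $p_2,e$ | $p_2$ |

This deal is well-founded, so the choice of semantics and aim does not matter. The sequence $\pi_0=(p_1,o_1,p_2,o_2,p_3)$ is a complete minimal play, won by $P$. Let $\omega$ be the view of $O$ after its first three moves. Each player misses a win in $\pi_0$.

1. $P$ could open with $p_2$. Then $c$ keeps $o_2$ and $o_3$ rejected, and $O$ has no reply.
2. At $\omega$, $O$ could play $o_3$. Then $e$ keeps $p_3$ rejected, and $P$ has no reply.

Let $D$ be the set of deals in which $P$ holds $p_1$ and $p_2$, and which agree with $d_0$ on the common arguments, the hand of $O$, and the attacks among these arguments and $p_1,p_2$. The view $\omega$ arises only in deals of $D$. Opening with $p_2$ wins in every deal of $D$. Hence every prior $\nu$ satisfies
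$$v_P(\nu)\ \ge\ \nu(D). \tag{1}$$

**Theorem 11.** *Every standard that is stricter than minimality has price at least $1/2$. Some such standard has price exactly $1/2$.*

**Proof.** Let $\Sigma$ forbid the last move of the minimal play $M_1,\dots,M_n$. It permits another minimal move $M'$ there, so the construction applies. By Lemma 3, $Y$ has an optimal strategy that is minimal. So Proposition 9(a) gives $v_X(\mu)\ge\frac12-\frac1m$. A strategy that obeys $\Sigma$ has $f=0$, so Proposition 9(b) gives $v_X^\Sigma(\mu)\le\frac1m$. Let $m\to\infty$.

For the second claim, let $\Sigma_0$ permit $O$ every minimal move except $o_2$ at the view $\omega$. Fix a prior $\nu$. An optimal minimal strategy can be made to obey $\Sigma_0$ by altering it only from $\omega$ onward, and this affects only deals in $D$. So obeying $\Sigma_0$ costs at most $\nu(D)$. It also costs at most $v_O(\nu)$, which is at most $1-\nu(D)$ by (1). The smaller of these two bounds is at most $1/2$. $\Box$

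The opponents used for the lower bounds in Theorems 4 and 11 make only minimal moves. So those bounds also hold when the opponent is held to minimality.

## 5 Beyond Standards?

A standard must be something that a player can obey, so it depends only on her view. An auditor could know more. After the game he might inspect both hands, see that the loser passed over an easy win, and accept a small risk of error in accusing her.

An *audit* is any set of *flagged* pairs $(d,\pi)$, where $\pi$ is a complete play of the deal $d$. Under a given prior, consider the least probability of a flagged outcome, over all pairs of optimal minimal strategies. The *error* of the audit is the supremum of this quantity over all priors. This definition favours the auditor, since it lets honest players choose their optimal strategies so as to avoid suspicion. The audit that flags exactly the non-minimal plays has error 0.

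**Theorem 12.** *Let $\pi$ be a complete minimal play of a deal $d$, and let $\varepsilon>0$. There is a prior under which every pair of optimal minimal strategies produces the outcome $(d,\pi)$ with probability at least $\frac13-\varepsilon$.*

*Under no prior does a pair of optimal strategies produce $(d_0,\pi_0)$ with probability greater than $\frac13$.*

**Proof.** Let $X$ be the loser of $\pi$ and $Y$ the winner. For each player $Z$, consider the last point of $\pi$ at which she has more than one minimal move. Apply the construction of Section 4.2 to the play up to and including her move there, with $Z$ as the player who has the plain and armed hands. Call the resulting prior $\mu_Z$. We use disjoint sets of new arguments for $\mu_X$ and $\mu_Y$.

Fix a small $\delta>0$. Our prior is the mixture of $d$, $\mu_X$ and $\mu_Y$ with the respective weights
$$w=\tfrac13-2\delta,\qquad w_X=\tfrac23+\delta,\qquad w_Y=\delta .$$
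If $Z$ never has a choice of minimal moves in $\pi$, we add $w_Z$ to $w$ and set $w_Z=0$.

Each player $Z$ has the following minimal *reference strategy*. With the hand $\mathcal A_Z$ she follows $\pi$ while her opponent does, and she answers the final scripted move of $\mu_Z$ as $\sigma^*$ does. Any other hand identifies the component of the mixture, and she plays the corresponding $\sigma^*$ or $\tau^*$.

Take any optimal minimal strategy for each $Z$. Let $f_Z$ be the probability that it follows $\pi$ on $d$ when the opponent does. After her last choice her minimal moves are forced, so $f_Z$ is also the quantity $f$ of Proposition 9(b) for $\mu_Z$. If she has no choice, then $f_Z=1$.

Play each optimal strategy against the other player's reference strategy. On $d$, $X$ can win only by leaving $\pi$. Proposition 9 bounds the other two components, giving
$$v_X\ \le\ w(1-f_X)+\tfrac12w_Xf_X+\tfrac12w_Y+\tfrac1m ,$$
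$$v_Y\ \le\ w+\tfrac12w_X+\tfrac12w_Yf_Y+\tfrac1m .$$
Since $v_X+v_Y=1=w+w_X+w_Y$, adding these yields
$$\bigl(\tfrac12w_X-w\bigr)(1-f_X)+\tfrac12w_Y(1-f_Y)\ \le\ \tfrac2m .$$
The term of a player without a choice is zero. For a player with a choice, the coefficient of $1-f_Z$ is at least $\delta/2$. Hence $f_X,f_Y\ge1-4/(\delta m)$. The outcome $(d,\pi)$ has probability $wf_Xf_Y$, which exceeds $\frac13-\varepsilon$ if we choose $\delta$ small and then $m$ large.

For the second claim, fix a prior $\nu$ and a pair of optimal strategies. Let $q$ be the probability of the outcome $(d_0,\pi_0)$. Let $r$ be the probability that $O$ reaches the view $\omega$ and goes on to win.

If $O$ switched to playing $o_3$ at $\omega$, he would win whenever he reached $\omega$ in the deal $d_0$. That event has probability at least $q$, and plays that do not reach $\omega$ are unaffected. His strategy is a best response, so $r\ge q$. In particular $v_O\ge q$.

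The two events defining $q$ and $r$ are disjoint, because $P$ wins $\pi_0$. Both occur only in deals of $D$. By (1), $v_P\ge\nu(D)\ge q+r\ge2q$. Therefore $1=v_P+v_O\ge3q$. $\Box$

Theorems 11 and 12 have the following immediate consequences.

**Corollary 13.**

*(a) An audit that flags any minimal play has error at least $1/3$. The audit that flags the non-minimal plays together with $(d_0,\pi_0)$ has error exactly $1/3$.*

*(b) If each player is held to a standard of price less than $1/2$, then the compliant plays are exactly the minimal plays.*

Part (b) determines the effect of such standards on resistance to collusion. The problem that colluders must solve is precisely $WSM'$ of [Maher, 2020], the Winning Sequence problem with both players moving minimally. So none of these standards makes it any harder.

[Maher, 2020] also suggests that collusion can be detected just when the game, played to the standards, has only one possible winner. Part (a) proves a precise form of this. Colluders can give the game to a chosen player, and escape every audit of error less than $1/3$, if and only if that player wins some minimal play. In Example 10, for instance, they can choose either winner.

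## 6 Conclusion

Among standards that must be harmless under every prior, minimality cannot be strengthened so as to exclude even one minimal play. Nor can it be strengthened at a small cost: the price jumps from 0 to at least 1/2, and the error of an audit from 0 to at least 1/3. The reason is that any two minimal moves reveal different arguments, and either argument may be the one that most needed to stay hidden. The constructions add no cycles, so they stay within well-founded frameworks whenever the disputed deal is well-founded.

The results have three limits. They do not apply to an auditor who knows the prior, or who can restrict the arguments an opponent might hold. They say nothing about what a standard may demand after the opponent has made a non-minimal move. Finally, the standard and audit that attain 1/2 and 1/3 refer to particular arguments. For those that are invariant under renaming of arguments our lower bounds still hold, but we have not determined whether they are attained.
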